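# Adversarial Bandits with Multi-User Withheld Feedback: A No-Show Paradox and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial bandits with multi-user delayed feedback, one of $N$ arms is served to $M$ users in each of $T$ rounds, and each user reports her loss within $d$ rounds. Li et al. give the regret rate $\mathcal O(M\sqrt{T\ln N\,(N+d)})$, in which the number of arms and the delay add. However, the users decide whether to report, and a user may be served better if she stays silent. In this paper, we prove that removing this incentive makes the two parameters multiply. For every algorithm that pools the reports of a round by summing them, the regret plus one user's gain from silence is at least $N^{-o(1)}\min\{T,M\sqrt{NdT}\}$. This holds however the algorithm reacts to missing reports, and even with full information. Furthermore, for $d\ge (NT)^{1/3}$, a projected gradient algorithm has regret $\mathcal O(M\sqrt{NdT})$, and no user gains more than $\mathcal O(\sqrt{NdT}/M)$ by postponing or withholding reports. Finally, a two-user example shows that the pooling hypothesis cannot be dropped.

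## I. Introduction

Multi-armed bandit algorithms are used in recommendation, advertising and caching, where one decision affects many people and their reactions arrive late. Li et al. [1] modeled this situation as an adversarial bandit with multi-user delayed feedback. Their algorithms, MUD-EXP3 and AMUD-EXP3, sum the reports and apply exponential weights. Up to logarithms, their worst-case rate $M\sqrt{(N+d)T}$ is optimal [2], [3].

That analysis takes the arrival of feedback as given, although the applications in [1] attribute delays to individual behavior and include users who never respond. Consider a subscriber who rates the items recommended to her group. Her early praise of an item may have no visible effect while the others dislike it. Later, when they like it and she has tired of it, her old ratings can make the system switch to it sooner. She would then have done better by never rating. We ask whether the guarantee of [1] can be strengthened so that reporting does not substantially harm the reporter.

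For algorithms that sum the reports, it cannot. Let $\mathcal R$ be the worst-case regret, and let $\Gamma$ be the largest loss that one user can save by postponing or withholding reports. The contributions are as follows.

- **Lower bound.** For large $N$, every pooled algorithm satisfies
$$\mathcal R+\Gamma\ \ge\ 2^{-10\sqrt{\log_2N}}\min\{T,\,M\sqrt{NdT}\}.$$
When $d\ge N$ and $T\ge M^2Nd$, attaining the rate of [1] therefore lets a single silent user save $N^{1/2-o(1)}$ times the regret bound of the entire group.
- **Matching algorithm.** MUD-PGD attains $\mathcal R=\mathcal O(M\sqrt{NdT})$ and $\Gamma=\mathcal O(\sqrt{NdT}/M)$. This holds with bandit feedback when $d\ge(NT)^{1/3}$, and with full information for every $d$.
- **Necessity of the hypothesis.** With two users, full information and $N=T$, pooled alg�orithms have $\mathcal R+\Gamma\ge T^{1-o(1)}$. An algorithm that tells the users apart achieves $\mathcal O(T^{5/6}\sqrt{\ln T})$.

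Section II discusses earlier work, and Section III defines the model. Section IV gives the algorithm, and Section V proves the bounds. Section VI interprets them in two applications, and Section VII concludes with what remains open.

## II. Related Work

We review bandits with delays, incentives in online learning, and participation in voting, and then position our results.

### A. Delayed Feedback

For one user and constant delay, Cesa-Bianchi et al. [2] determined the minimax regret up to logarithms. Thune et al. [4] treated variable delays. Zimmert and Seldin [3] obtained the optimal rate, which is $\sqrt{NT}+\sqrt{dT\ln N}$ for constant delay. Running their algorithm on summed losses gives $M$ times this rate in the model of [1]. Hence no lower bound on regret alone can contain the product $Nd$.

### B. Incentives in Online Learning

Braverman et al. [5] and Feng et al. [6] considered strategic arms, and Freeman et al. [7] considered experts who may misreport forecasts. Babaioff et al. [8] showed that truthfulness raises the regret of deterministic bandit auctions to order $T^{2/3}$. Jung et al. [9] and Barnea et al. [10] studied free riding and collaboration among bandit agents. Our users choose no arms, make no payments and cannot lie. They control only when, and whether, a report is delivered.

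### C. Participation and Monotonicity

The no-show paradox in voting is due to Fishburn and Brams [11] and Moulin [12]. In a one-shot decision, maximizing total welfare avoids it [13]. Online, participation becomes an approximate monotonicity property of the map from loss sequences to play. Control theory calls the exact property incremental passivity, and passivity of learning dynamics is studied in [14], [15].

### D. Discussion

The main contribution is the lower bound. To our knowledge, no regret cost of participation was previously known in this model, even with full information. The construction borrows the idea of the two-envelope paradox [16], in which each of two exchangeable quantities predicts that the other is larger.

The algorithms use standard tools: online gradient descent [17], interleaving [18], separate exploration rounds [8], non-expansiveness of gradient steps [19], Hedge [20], and approachability through online learning [21].

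## III. Problem Formulation

There are $N$ arms, $M\ge2$ users and $T$ rounds. An oblivious adversary fixes losses $l_i^j(t)\in[0,1]$ and delays $d_t^j\in\{1,\dots,d\}$, where $d\le T$ is known. In round $t$, the player draws an arm $A_t$. If user $j$ is *prompt*, her report $l^j_{A_t}(t)$ arrives at the end of round $t+d_t^j$. With *full information*, the report is the whole vector $l^j(t)$.

Write $\ell_i(t)=\sum_j l_i^j(t)$. The worst-case regret, with all users prompt, is
$$\mathcal R=\sup\Big\{\mathbb E\sum_{t=1}^T\ell_{A_t}(t)-\min_i\sum_{t=1}^T\ell_i(t)\Big\}.$$

A *reporting strategy* of user $j$ releases each of her reports at its natural time, later, or never. It may depend on the entire loss table and on the past, but it cannot change the values. Let $A'_t$ be the arms drawn when $j$ uses such a strategy and the others are prompt. The *gain from deviation* is
$$\Gamma=\sup\Big\{\mathbb E\sum_{t=1}^T l^j_{A_t}(t)-\mathbb E\sum_{t=1}^T l^j_{A'_t}(t)\Big\}.$$
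Both suprema range over losses and delays, and the second also over users and strategies. Both are nonnegative.

An algorithm is *pooled* if, when all users are prompt and all delays equal $d$, the law of its arms depends on the losses only through the sums $\ell_i(t)$. MUD-EXP3 and AMUD-EXP3 are pooled, as is every single-user algorithm run on summed losses. The definition imposes nothing once a report is overdue. In particular, the algorithm may identify the responsible user and try to punish her.

## IV. Algorithm

MUD-PGD (**M**ulti-**U**ser **D**elayed **P**rojected **G**radient **D**escent) divides the rounds into blocks $\mathcal B_1,\mathcal B_2,\dots$ of length $d$, the last possibly shorter. The reports of block $b$ are due at the end of block $b+1$. A prompt user always meets this deadline, and a user who misses it is ignored from then on. Let $\Pi$ be the Euclidean projection onto the probability simplex.

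**Algorithm 1: MUD-PGD**

**Input:** learning rate $\eta>0$ and exploration rate $\gamma\in(0,1]$.

1. Let $z_1=z_2$ be uniform.
2. In each round of block $b$, with probability $\gamma$ *explore* by drawing $A_t$ uniformly. Otherwise draw $A_t\sim z_b$.
3. At the end of block $b+1$, let $\mathcal U_b$ be the set of users who have met every deadline so far. For $j\in\mathcal U_b$, compute
$$\hat l^j_{b,i}=\frac N\gamma\sum_{t\in\mathcal B_b}\mathbb I\{t\text{ explores and }A_t=i\}\,l_i^j(t).$$
4. Set $z_{b+2}=\Pi\big(z_b-\eta\sum_{j\in\mathcal U_b}\hat l^j_b\big)$.

With full information, omit exploration and replace $\hat l_b^j$ by $l_b^j=\sum_{t\in\mathcal B_b}l^j(t)$. Both versions are pooled.

## V. Regret Analysis

Lemmas 1 and 2 give the upper bound, Theorem 1. Lemmas 3–5 describe a random instance and lead to Lemma 6, from which the lower bound, Theorem 2, follows. All norms are Euclidean.

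### A. Regret and Incentives of MUD-PGD

Let $V=NT(d+N/\gamma)$.

**Lemma 1.** *For every user $j$, the vector $\hat l^j_b$ has mean $l^j_b$ given the history before block $b$, and $\sum_b\mathbb E\|\hat l_b^j\|^2\le V$.*

*Proof.* Each round explores arm $i$ independently with probability $\gamma/N$, which gives the mean. Each coordinate has squared mean at most $d|\mathcal B_b|$ and variance at most $|\mathcal B_b|N/\gamma$. Sum over arms and blocks. ∎

**Lemma 2.** *If $z^+=\Pi(z-\eta g-\eta y)$ and $z'^+=\Pi(z'-\eta g)$, then*
$$2\eta\langle z-z',y\rangle\le\|z-z'\|^2-\|z^+-z'^+\|^2+\eta^2\|y\|^2 .$$

*Proof.* Projection is non-expansive, so $\|z^+-z'^+\|^2\le\|z-z'-\eta y\|^2$. Expand the square. ∎

**Theorem 1.** *Let $T\ge N^2$, $\gamma=(N^2/T)^{1/3}$ and $\eta=1/(M\sqrt V)$. Then MUD-PGD satisfies*
$$\mathcal R\le\tfrac32M\sqrt{NdT}+\tfrac52M(NT)^{2/3},\qquad \Gamma\le\frac{\sqrt{NdT}+(NT)^{2/3}}{2M}.$$
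*With full information and $\eta=1/(M\sqrt{NdT})$, these bounds hold for all $T$ without the terms in $(NT)^{2/3}$.*

*Proof.* Apply Lemma 2 with $g=0$, $y=\sum_j\hat l_b^j$, and $z'$ the point mass on the best arm. Telescope over odd and even blocks separately. Each initial squared distance is at most 1, and exploration costs at most $\gamma MT$. By Lemma 1,
$$\mathcal R\le 1/\eta+\eta M^2V/2+\gamma MT=\tfrac32M\sqrt V+\gamma MT.$$

Next, couple the prompt run with a run in which $j$ deviates, using the same exploration rounds and exploratory arms. Call the iterates $z_b$ and $z_b'$. Let $b_0\le\infty$ be the first block whose deadline she misses, counting deadlines after round $T$ as met. On every sample path and for every $b$,
$$2\eta\langle z_b-z_b',\hat l_b^j\rangle\le\|z_b-z_b'\|^2-\|z_{b+2}-z'_{b+2}\|^2+\eta^2\|\hat l_b^j\|^2 .$$
Indeed, for $b<b_0$ both differences vanish. For $b\ge b_0$, this is Lemma 2 with $g=\sum_{j'\ne j}\hat l_b^{j'}$.

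Both $z_b$ and $z_b'$ are determined before block $b$ begins. Summing and using Lemma 1, her saving is
$$(1-\gamma)\sum_b\mathbb E\langle z_b-z_b',l_b^j\rangle\le\eta V/2=\sqrt V/(2M).$$
Finally, $\sqrt V\le\sqrt{NdT}+(NT)^{2/3}$ and $\gamma T=(NT)^{2/3}$. With full information, the same proof applies with $V=NdT$ and no exploration. ∎

### B. Lower Bound for Pooled Algorithms

We build two exchangeable random reward fields, $X$ and $X'$. The group's reward follows $X$, and user 1's reward follows $X-X'$. The other users' reports are symmetric in the two fields, so the player cannot punish user 1 if she is silent.

If she reports, a pooled player learns only about $X$. We arrange that wherever $X$ is visibly high, $X'$ is expected to be higher. Serving the group well then necessarily harms user 1.

Throughout, $N$ exceeds a sufficiently large absolute constant. Let $J$ be the largest integer with $2^{J^2+8J}\le N$, and put
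$$k=2^J,\quad H=k^J,\quad \beta=1+\frac1k,\quad \alpha=\frac1{2k(k+1)},\quad K=2\ln N+1 .$$
Then
$$k\le2^{\sqrt{\log_2N}},\qquad k^8H\le N<2^9k^{10}H,\qquad \alpha e^{-J}\ge\frac1{4k^4}.\tag{1}$$

**The fields.** The fields are indexed by arms and by *stages* $\tau\in\mathbb Z$. A *burst* with length $L$, height $v$ and end $\tau_0$ adds $v$ to one arm at stages $\tau_0-L+1,\dots,\tau_0$. At these stages it is *alive*, with *ages* $1,\dots,L$. A burst of length zero is empty. Define
$$w_\nu=k^{\nu-1},\qquad v_r=\beta^{-r},\qquad \rho_\nu=k^{-8}(2k)^{-2(\nu-1)} .$$

A *type* is an integer triple $(\nu,s,r)$ with
$$1\le\nu\le J,\qquad 1\le s\le k,\qquad(\nu-1)k+s\le r\le Jk .$$
It specifies a pair of bursts with the same arm and the same end:

- a *long* burst of length $sw_\nu$ and height $v_r$;
- a *short* burst of length $(s-1)w_\nu$ and height $v_{r-1}=\beta v_r$.

A pair has two orientations, according to which burst goes to $X$. The other burst, its *partner*, goes to $X'$. For every arm, end, type and orientation, create an independent $\mathrm{Poisson}(\rho_\nu)$ number of pairs. Let $X_i(\tau)$ and $X_i'(\tau)$ be the resulting sums of heights. Let $F_i(\tau)$ be the part of $X_i(\tau)$ that comes from bursts of age 1.

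**Lemma 3.** *The pair $(X,X')$ has the same law as $(X',X)$. Moreover:*

1. *$\mathbb EF_i(\tau)\le4Jk^{-6}$.*
2. *$\sum_i\mathbb E(X_i'(\tau)-K)_+\le1/N$.*
3. *With probability at least $1/2$, some arm has $X_i(\tau)\ge e^{-J}$ for all $1\le\tau\le H/2$.*

*Proof.* The two orientations have equal intensities, which gives the symmetry. All heights are at most 1, and each $\nu$ has at most $2Jk^2$ oriented types. Hence $\mathbb EF_i(\tau)\le2Jk^2\sum_\nu\rho_\nu\le4Jk^{-6}$.

The number of $X'$-bursts alive on a given arm and stage is Poisson, with mean at most $2Jk^2\sum_\nu\rho_\nu k^\nu\le4Jk^{-5}\le1/4$. Thus $\mathbb Ee^{X'_i(\tau)}\le e^{(e-1)/4}<2$. Since $x_+\le e^x$, the sum in item 2 is at most $2Ne^{-K}\le1/N$.

A long burst of type $(J,k,Jk)$ has length $H$ and height $\beta^{-Jk}\ge e^{-J}$. It covers stages $1,\dots,H/2$ whenever its end lies in $[H/2,H]$. Since $\rho_J=4k^{-8}H^{-2}$, the number of such bursts in $X$ is Poisson with mean at least $2N/(k^8H)\ge2$. ∎

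Fix a stage $\tau$. Let $\mathcal H_\tau$ record, for each $X$-burst that started before $\tau$, its arm, its start, its height, and the minimum of its end and $\tau$. This determines $X$ before stage $\tau$, as well as $X(\tau)-F(\tau)$.

For an $X$-burst of height $v$ that is alive at $\tau$, define its *score* as $(1+\alpha)v$ minus its partner's contribution to $X'$ at $\tau$. Let $S_i(\tau)$ be the total score of the $X$-bursts on arm $i$ that are alive with age at least 2.

**Lemma 4.** *For every arm $i$, $\mathbb E[S_i(\tau)\mid\mathcal H_\tau]\le0$.*

*Proof.* Consider the $X$-bursts on arm $i$ that are alive with age $a\ge2$ and height $v=v_r$. Each oriented type whose $X$-burst has this height and length at least $a$ produces such bursts from exactly one end. By Poisson splitting, given $\mathcal H_\tau$, the oriented type of each such burst has probability proportional to its intensity. It therefore suffices to show that the intensity-weighted sum of scores is nonpositive.

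The long burst of type $(\nu,s,r)$ contributes when $a\le sw_\nu$. Its partner is alive exactly when $a>w_\nu$, so its score is
$$v\big(\alpha-\tfrac1k+\beta\,\mathbb I\{a\le w_\nu\}\big).$$

A nonempty short burst of height $v_r$ has type $(\nu,s+1,r+1)$ with $1\le s<k$. It also contributes when $a\le sw_\nu$. Its partner is alive and has height $v/\beta$, so its score is
$$v\big(\alpha+\tfrac1{k+1}\big)>0.$$

Whenever $(\nu,s+1,r+1)$ is a type with $s\ge1$, so is $(\nu,s,r)$, and both have intensity $\rho_\nu$. By the choice of $\alpha$,
$$\big(\alpha-\tfrac1k\big)+\big(\alpha+\tfrac1{k+1}\big)=0 .$$
Thus every short burst is cancelled by the term $\alpha-1/k$ of a long burst with $s<k$. The long burst with $s=k$, which exists when $r\ge\nu k$, keeps its term $\alpha-1/k\le-1/(2k)$.

For each $\nu$ there are at most $k$ indicator terms, each at most $\beta\le2$, and they require $r>(\nu-1)k$. The weighted sum is therefore at most
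$$v\sum_{\nu=1}^J\Big(2k\rho_\nu\,\mathbb I\{r>(\nu-1)k,\ a\le w_\nu\}-\frac{\rho_\nu}{2k}\,\mathbb I\{r\ge\nu k,\ a\le w_{\nu+1}\}\Big).$$
The positive term for $\nu=1$ vanishes because $a>w_1=1$. For $\nu\ge2$, it is cancelled by the negative term for $\nu-1$, because $\rho_{\nu-1}=4k^2\rho_\nu$. ∎

**The losses.** All delays equal $d$. A *slot* consists of $d$ consecutive rounds, so no report from a slot can be used within that slot. Use stages $1,\dots,n$, each made of $m$ slots, where
$$n=\min\{H/2,\lfloor T/d\rfloor\},\qquad m=\lfloor T/(nd)\rfloor .$$
These stages occupy $T'=nmd\ge T/2$ rounds, and all later losses are zero. Note that $m\le\max\{1,2T/(Hd)\}$. Put
$$\epsilon_0=\min\Big\{\frac1M,\frac1{8\sqrt{mK}}\Big\},\qquad\bar X=\min\{X,K\},\qquad\bar X'=\min\{X',K\}.$$

Losses are binary and constant within a slot. Call a user *satisfied* if her loss is 0. For each slot of stage $\tau$ and each arm $i$, independently draw $C$ uniformly from $\{0,\dots,M-2\}$ and $U$ uniformly from $[0,1]$. Define
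$$h(C)=\min\{C+1,M-1-C\},\quad\epsilon=\frac{\epsilon_0\bar X_i(\tau)}K,\quad\epsilon'=\frac{\epsilon_0\bar X'_i(\tau)}K,\quad\theta=\frac{(\epsilon+\epsilon')h(C)}2 .$$
Both $\theta$ and $\epsilon h(C)$ lie in $[0,1/2]$. Satisfaction is assigned as follows.

- User 1 is satisfied if and only if $\theta<U\le\frac12+\epsilon h(C)$.
- Among users $2,\dots,M$, exactly the first $C+\mathbb I\{U\le\theta\}$ are satisfied.

The number of satisfied users is thus $c=C+\mathbb I\{U\le\frac12+\epsilon h(C)\}$, which does not involve $X'$.

**Lemma 5.** *Let $\kappa=\epsilon_0\,\mathbb Eh(C)/K$. Then $\kappa\ge M\epsilon_0/(4K)$, and given the fields,*
$$\mathbb Ec=\tfrac{M-1}2+\kappa\bar X_i(\tau),\qquad\Pr(\text{user 1 is satisfied})=\tfrac12+\tfrac\kappa2\big(\bar X_i(\tau)-\bar X_i'(\tau)\big).$$
*Moreover, $c$ has law $P_0(u)(1+\epsilon\chi(u))$ for a fixed law $P_0$ and a fixed function $\chi$ with $|\chi|\le2$ and $P_0$-mean zero.*

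*Proof.* We have $\mathbb Eh(C)=\lfloor M^2/4\rfloor/(M-1)\ge M/4$, and the two means follow from the definitions. For $0\le u\le M-1$,
$$(M-1)\Pr(c=u)=\big(\tfrac12-\epsilon h(u)\big)\mathbb I\{u\le M-2\}+\big(\tfrac12+\epsilon h(u-1)\big)\mathbb I\{u\ge1\}.$$
This has the stated form with $\chi(0)=-2$, $\chi(M-1)=2$, and $\chi(u)=h(u-1)-h(u)\in[-1,1]$ otherwise. The mean of $\chi$ is zero because the probabilities sum to 1 for every $\epsilon$. ∎

Fix a pooled algorithm and give it full information. Let $p_t$ be the law of $A_t$ given the loss table, when everyone is prompt. Then $p_t$ is a function of the counts $c$ in earlier slots.

**Lemma 6.** *For every round $t\le T'$, with $\tau$ its stage,*
$$\mathbb E\big\langle p_t,(1+\alpha)\bar X(\tau)-\bar X'(\tau)\big\rangle\le\tfrac14\alpha e^{-J}.$$

*Proof.* Omit the argument $\tau$, and put $\bar F_i=\min\{F_i,K\}$. We have $\bar X_i\le X_i-F_i+\bar F_i$ and $\bar X_i'=X_i'-(X_i'-K)_+$. Also, $X_i'$ is at least the contribution of the partners counted in $S_i$. Hence
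$$(1+\alpha)\bar X_i-\bar X_i'\le S_i+2\bar F_i+(X_i'-K)_+.\tag{2}$$

The vector $p_t$ is a function of $\mathcal H_\tau$, $F$ and the variables $(C,U)$. The last two are jointly independent of $(\mathcal H_\tau,S)$. Lemma 4 therefore gives $\mathbb E\langle p_t,S\rangle\le0$. By Lemma 3, the last term of (2) contributes at most $1/N$.

It remains to show that bursts of age 1 cannot be located. Let $\Sigma_i$ be the sum of $\chi(c)$ for arm $i$ over the slots of stage $\tau$ that precede the current slot. Given the fields, $\Sigma_i$ has at most $m$ independent terms in $[-2,2]$, and its mean lies in $[0,4\epsilon_0m]$. By Hoeffding's inequality, the event
$$\mathcal E=\big\{|\Sigma_i|\le\sqrt{8mK}+4\epsilon_0m\ \text{ for all }i\big\}$$
fails with probability at most $2Ne^{-K}\le1/N$.

We use $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$. On $\mathcal E$, for every arm and every $\epsilon\in[0,\epsilon_0]$, the likelihood ratio of these counts against $P_0$ satisfies
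$$\Big|\ln\prod\big(1+\epsilon\chi(c)\big)\Big|\le\epsilon_0\sqrt{8mK}+8\epsilon_0^2m\le\tfrac12 .$$

Given $\mathcal H_\tau$ and the counts of earlier stages, the $F_i$ are independent and have their prior laws. The stage-$\tau$ counts of arm $i$ then depend only on $F_i$ and independent noise. The event $\mathcal E$ is determined by the counts. On it, Bayes' rule bounds the posterior mean of $\bar F_i$ by $e\,\mathbb EF_i\le12Jk^{-6}$.

It follows that $\mathbb E\langle p_t,\bar F\rangle\le12Jk^{-6}+K/N$. By (2), the expectation in the lemma is at most $24Jk^{-6}+3K/N$. For large $N$, (1) shows that this is at most $1/(16k^4)\le\alpha e^{-J}/4$. ∎

**Theorem 2.** *There is an absolute constant $N_0$ such that, for all $N\ge N_0$, $M\ge2$ and $1\le d\le T$, every pooled algorithm satisfies*
$$\mathcal R+\Gamma\ge2^{-10\sqrt{\log_2N}}\min\{T,\,M\sqrt{NdT}\}.$$
*This holds even with full information, binary losses, all delays equal to $d$, and complete silence as the only deviation.*

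*Proof.* Define
$$Y=\mathbb E\sum_{t\le T'}\langle p_t,\bar X\rangle,\qquad Y'=\mathbb E\sum_{t\le T'}\langle p_t,\bar X'\rangle,$$
where the fields are evaluated at the stage of $t$. The random table is drawn before play, so averages over it are lower bounds on $\mathcal R$ and $\Gamma$.

First, compare the player with the arm that maximizes the total of $\bar X$. Lemmas 3 and 5 give
$$\mathcal R\ge\kappa\big(\tfrac12e^{-J}T'-Y\big).\tag{3}$$

Next, let $q_t$ be the law of the arm given the table, when user 1 never reports. It is a function of the other users' losses in earlier slots. Those losses are unchanged when $X$ and $X'$ are swapped, so Lemma 3 gives $\mathbb E\langle q_t,\bar X-\bar X'\rangle=0$. Her expected saving is computed from Lemma 5, and yields
$$\Gamma\ge\frac\kappa2\,\mathbb E\sum_{t\le T'}\langle q_t-p_t,\bar X-\bar X'\rangle=\frac\kappa2(Y'-Y).\tag{4}$$

Combining (3), (4) and Lemma 6,
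$$\alpha\mathcal R+2\Gamma\ge\kappa\Big(\tfrac12\alpha e^{-J}T'-\big[(1+\alpha)Y-Y'\big]\Big)\ge\tfrac14\kappa\alpha e^{-J}T' .$$
By (1), Lemma 5 and $T'\ge T/2$, this gives $\mathcal R+\Gamma\ge M\epsilon_0T/(256k^4K)$.

The bound on $m$ gives
$$M\epsilon_0T\ge\frac{\min\{T,M\sqrt{HdT}\}}{12\sqrt K},$$
and (1) gives $\sqrt H\ge\sqrt N/(23k^5)$. Therefore
$$\mathcal R+\Gamma\ge\frac{\min\{T,M\sqrt{NdT}\}}{10^5K^{3/2}k^9}.$$
Finally, $k\le2^{\sqrt{\log_2N}}$, and $10^5K^{3/2}\le2^{\sqrt{\log_2N}}$ for large $N$. ∎

**Corollary 1.** *Let $T\ge M^2Nd$ and $B=M\sqrt{NdT}$. As $N\to\infty$, the following hold.*

1. *If $d\ge N$, every pooled algorithm with regret $\mathcal O(M\sqrt{T\ln N(N+d)})$ has $\Gamma\ge BN^{-o(1)}$.*
2. *If $d\ge(NT)^{1/3}$, the infimum of $\mathcal R+\Gamma$ over pooled bandit algorithms lies between $BN^{-o(1)}$ and $5B$. With full information, this holds for every $d$.*

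*Proof.* The assumption on $T$ gives $B\le T$. In item 1, the regret is $\mathcal O(B\sqrt{\ln N/N})$, which is negligible against the bound of Theorem 2. In item 2, the assumptions imply $T\ge N^2$ and $(NT)^{2/3}\le\sqrt{NdT}$. Theorem 1 then gives $\mathcal R\le4B$ and $\Gamma\le B/M^2$. The full-information case follows from the last sentence of Theorem 1. ∎

Thus $B$ is a threshold. With regret $4B$, the gain can be held to $B/M^2$. With regret $BN^{-\xi}$ for any fixed $\xi>0$, the gain is at least $BN^{-o(1)}$.

For example, take $M=2$, $d=2N$ and $T=8N^2$. The rate of [1] is then $\mathcal O(T^{3/4}\sqrt{\ln T})$. Under any pooled algorithm attaining it, there is an instance on which a user saves $T^{1-o(1)}$ by never responding.

### C. Algorithms That Tell Users Apart

**Theorem 3.** *Let $M=2$, $d=1$, $N\ge2$ and $T=L^3$ for an integer $L$. With full information, there is an algorithm with $\mathcal R+\Gamma=\mathcal O(T^{5/6}\sqrt{\ln N})$.*

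The proof is in the Appendix. For $N=T$, Theorem 2 gives $T^{1-o(1)}$ for pooled algorithms. Its hypothesis therefore cannot be removed.

## VI. Applications

We return to the two applications proposed in [1].

### A. Edge Caching with Anonymous Ratings

Suppose that a cache receives likes and dislikes with time stamps but without user labels. When all reports arrive after the same delay, it sees only how many users were satisfied. Every algorithm is then pooled on binary losses, so Theorem 2 applies without any restriction on the algorithm.

### B. Traffic Management with Registered Residents

If residents report under persistent identities, deadlines can be enforced. Theorem 1 then limits the gain from every timing strategy, including strategies that depend on the outcome being reported. By Theorem 2, using identities only to police late reports cannot recover the additive rate when $d\ge N$ and $T\ge M^2Nd$. An algorithm that recovers it must use more than the summed loss even when everyone is prompt.

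## VII. Conclusion

For algorithms that sum the users' reports, the additive dependence on arms and delay in [1] is incompatible with a comparably small incentive to stay silent. The correct scale is $M\sqrt{NdT}$, up to a factor $N^{o(1)}$, in the ranges of Corollary 1.

Three questions remain. First, the lower bound is asymptotic and improves on the ordinary regret bound only for very large $N$, so it would be useful to remove the factor $N^{o(1)}$. Second, with bandit feedback and $d\ll(NT)^{1/3}$, our bounds do not match. Third, for algorithms that use identities throughout, we have not determined the optimal rate.

## Appendix: Proof of Theorem 3

Consider $L$ steps with at most $N+2$ experts and losses in $[0,2]$, where each loss vector arrives one step late. Two interleaved copies of Hedge [18], [20] produce deterministic distributions with average regret at most $\varepsilon=\mathcal O(\sqrt{\ln N/L})$. Below, "Hedge" means this procedure.

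Divide time into $L$ phases, each consisting of $L$ epochs of $L$ rounds. Define two sequences of distributions on arms.

- The sequence $a_t$ runs Hedge on user 1's losses and restarts in each epoch.
- The sequence $b_t$ is constant within epochs. It runs Hedge on user 2's epoch averages and restarts in each phase.

Fix a phase. Let $u_j(p)$ be user $j$'s average loss in it under a sequence $p$. Let $u=u_1+u_2$, and let $i^*$ be the arm minimizing $u$. Since $b$ is constant within epochs,
$$u_1(a)\le\min\{u_1(b),u_1(i^*)\}+\varepsilon,\qquad u_2(b)\le u_2(i^*)+\varepsilon .$$
Define
$$W(p)=\big(u_1(p)-u_1(b),\ u_2(p)-u_2(a),\ u(p)-u(i^*)\big).$$
One of $a$, $b$ and $i^*$ makes all three coordinates at most $\varepsilon$:

- If $u_2(a)\le u_2(i^*)$, take $a$.
- Otherwise, if $u_1(i^*)\le u_1(b)$, take $i^*$.
- Otherwise, take $b$.

In phase $\phi$, the player holds a probability vector $\lambda_\phi\in\mathbb R^3$. It runs a fresh Hedge over $a$, $b$ and the $N$ arms, with loss
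$$(\lambda_{\phi,1}+\lambda_{\phi,3})\,l^1+(\lambda_{\phi,2}+\lambda_{\phi,3})\,l^2.$$
Let $p_t$ be the resulting play, and let $W_\phi=W(p)$ in that phase. The average of this loss differs from $\langle\lambda_\phi,W(p)\rangle$ by a term independent of $p$. Hence $\langle\lambda_\phi,W_\phi\rangle=\mathcal O(\varepsilon)$.

Start with uniform $\lambda_1$ and $\lambda_2$, and update $\lambda_{\phi+2}=\Pi(\lambda_\phi+L^{-1/2}W_\phi)$. Apply Lemma 2 with $g=0$, $y=-W_\phi$ and $z'$ a vertex. For every coordinate $r$ and every $\phi_0$, this gives
$$\sum_{\phi\ge\phi_0}W_{\phi,r}\le\mathcal O(\varepsilon L+\sqrt L)=\mathcal O(\sqrt{L\ln N}).\tag{5}$$
A phase has $L^2$ rounds, so the third coordinate gives $\mathcal R=\mathcal O(L^{5/2}\sqrt{\ln N})$.

If a report of user 1 is overdue, the player follows $b$ from then on. If a report of user 2 is overdue, it follows $a$. Neither response needs the deviating user's data.

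The sequences $p$, $a$ and $b$ are deterministic functions of the loss table. User 1 therefore saves at most
$$\max_{t_0\le T+1}\sum_{t=t_0}^T\langle p_t-b_t,l^1(t)\rangle .$$
By (5), this is $\mathcal O(L^{5/2}\sqrt{\ln N})$, plus at most $L^2$ for an incomplete phase. The second coordinate gives the same bound for user 2. Since $L^{5/2}=T^{5/6}$, the theorem follows. ∎
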